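# Optimization from Comparisons in Combinatorial Action Spaces with a Greedy Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear cost over a combinatorial action set can be minimized with polynomially many comparisons between feasible actions. Efficient algorithms, however, are known only for particular problems. We settle whether it suffices that the problem is tractable for known weights, that is, that it has a greedy oracle. It does not: we construct action sets with a polynomial-time greedy oracle on which optimization from comparisons is NP-hard. For polynomially bounded integer weights, the complexity is quasi-polynomial. By adapting an uncertainty check from planning, we optimize over any subset of $\{0,1\}^d$ with $d^{O(\log^2 d)}$ oracle calls, and we show that $d^{\Omega(\log d)}$ calls are needed even for 0/1 weights. For real weights, our algorithm is a quasi-polynomial approximation scheme.

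## 1 INTRODUCTION

Many decision problems ask for the cheapest member of an exponentially large set, such as a set of assignments, schedules or joint actions of a team. The cost is often linear, with weights that the decision maker cannot state. The decision maker may still be able to say which of two feasible actions is better.

Cohen-Addad et al. (2025) formalized this setting. They showed that $\tilde O(d^2)$ comparisons identify the optimum over any subset of $\{0,1\}^d$, and asked when this can be done efficiently. They gave polynomial-time algorithms for several classical problems, including matroid bases, matroid intersection, shortest paths and minimum cuts in simple graphs. Each algorithm uses the structure of its problem.

This leaves a general question open: *if an action set admits efficient linear optimization, does it admit efficient optimization from comparisons?* When costs are observed numerically, the answer is yes. The optimizer yields a spanning set of actions, and their costs determine all others.

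Our starting point is the work of Tkachuk et al. (2023) on planning in combinatorial action spaces. Their planner keeps a small core set of actions. It checks all remaining actions at once by calling a greedy oracle on the signed columns of a Cholesky factor, and a failed check enlarges the core set. We show that such a check can work when only the *order* of the core set is known.

| Weights | Goal | Oracle calls, upper bound | Oracle calls, lower bound | Time on some tractable class |
|---|---|---|---|---|
| real | $\epsilon$-optimal | $\exp\big(O(\log\frac3\epsilon\,\log^2\frac d\epsilon)\big)$ | | |
| integers of size $\mathrm{poly}(d)$ | optimal | $d^{O(\log^2 d)}$ | $d^{\Omega(\log d)}$ | superpolynomial under ETH |
| arbitrary integers | optimal | $2^{O(d)}$ (enumeration) | $2^{\Omega(d^{1/4})}$ | NP-hard |

*Table 1: Results of Sections 4 and 5. Oracle calls include both comparisons and greedy calls.*

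**Contributions** We first give a quasi-polynomial algorithm for every action set with a greedy oracle (Theorem 1). To our knowledge, no subexponential algorithm was known at this generality, even for 0/1 weights. We then prove that no polynomial reduction to the greedy oracle exists (Theorem 2). Finally, we show that the obstacle remains when the action set and its optimizer are given explicitly (Theorem 3). This answers the question above in the negative unless P = NP. Table 1 collects the bounds.

## 2 RELATED WORK

Interactive optimization of an unknown linear objective goes back at least to Zionts and Wallenius (1976). Kane et al. (2017, 2019) showed that sorting a small sample reveals a great deal about a linear function. Their inference dimension underlies the query bound of Cohen-Addad et al. (2025). The latter paper also runs an ellipsoid method over the weights, which is efficient when optimality can be certified efficiently by comparisons. For bounded integer weights it gives a subspace-learning method, implemented efficiently for linear matroids. From these works we borrow the use of consecutive differences in a sorted list and of an ellipsoid containing the weights. What we add on the algorithmic side is a test of optimality that needs only the greedy oracle.

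With numerical feedback, greedy oracles support barycentric spanners (Awerbuch and Kleinberg, 2008), optimism over a cross-polytope (Dani et al., 2008), contextual bandits (Zhu et al., 2022) and randomized exploration (Abeille and Lazaric, 2017; Gopalan, 2026). The loop of core set, uncertainty check and restart is due to Yin et al. (2021), and Tkachuk et al. (2023) made it oracle-efficient. All these methods regress on observed values, which comparisons do not provide.

We use three further ideas from other areas. Haar coefficients control cumulative sums at a logarithmic cost, as in private range queries (Xiao et al., 2010). Hiding a vertex from an oracle is a classical technique in computational convexity (Brieden et al., 2001). Binary search extracts $k$ unpredictable bits from a threshold with $2^k$ possible positions (Littlestone, 1988).

## 3 PRELIMINARIES

Let $d\ge2$, let $\mathcal A\subseteq\{0,1\}^d$ be nonempty, and let $w\in\mathbb R^d$ be unknown. The cost of an action $a\in\mathcal A$ is $w^\top a$. The learner has two oracles.

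**Assumption 1 (Comparisons).** Given $a,a'\in\mathcal A$, the learner can obtain the sign of $w^\top(a-a')$. A query containing a vector outside $\mathcal A$ is rejected.

**Assumption 2 (Greedy oracle).** Given any $u\in\mathbb R^d$, the learner can obtain an action $\mathcal G(u)\in\arg\min_{a\in\mathcal A}u^\top a$.

For $\epsilon\in(0,1]$, an action is *$\epsilon$-optimal* if its cost exceeds the minimum by at most $\epsilon\rho$, where $\rho=\max_{a,a'\in\mathcal A}w^\top(a-a')$. If $w$ is integral and $\|w\|_\infty\le B$, then $\rho\le dB$. In that case $\epsilon=1/(dB+1)$ forces exact optimality.

For computational statements, each action set comes with a description of length at least $d$. A class of action sets is *tractable* if membership and $\mathcal G(u)$ can be computed in time polynomial in the lengths of the description and of the rational vector $u$. By ETH we mean the hypothesis that no randomized algorithm solves 3-SAT on $n$ variables in time $2^{o(n)}$.

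For $M\succ0$, write $\|x\|_M^2=x^\top Mx$. We let $\mathrm{Root}(M)$ denote a square matrix $L$ with
$$M^{-1}\preceq LL^\top\preceq4M^{-1}.$$
A Cholesky factor of $M^{-1}$ qualifies. For rational $M$, a rational choice is obtained from a triangular factorization $M^{-1}=UDU^\top$ by rounding each $\sqrt{D_{kk}}$ up to a power of two.

**Example 1 (Product sets).** Suppose that $\mathcal A=\prod_i\mathcal A^{(i)}$, with one explicitly listed factor per agent. Fix a default action and compare the deviations of one agent at a time. This finds the optimum with at most $\sum_i|\mathcal A^{(i)}|$ comparisons. The hard sets of Theorem 2 are unions of polynomially many product sets and one additional action.

## 4 OPTIMIZATION WITH A SORTED CORE SET

Algorithm 1 maintains a core set $\mathcal C=(a_1,a_2,\dots)$, sorted by increasing cost, and a matrix $V$. The uncertainty check either accepts $a_1$ or returns an action that is far from every core action in the norm $\|\cdot\|_{V^{-1}}$. The parameters are
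$$\Lambda=\ln\frac3\epsilon,\quad \beta=3d^2,\quad r=\lceil4\sqrt\Lambda\rceil,\quad \tau=\frac{\epsilon}{6\beta rd},\quad h=\Big\lceil\log_2\Big(1+\frac{2d}\tau\Big)\Big\rceil,\quad N=2^h,$$
$$J=\lfloor2h\Lambda\rfloor,\qquad m=8r^2(h+1)(h+4),\qquad R=\Big\lceil576\,e^{m/4}\ln\frac{8d^3N}\delta\Big\rceil .$$

**Algorithm 1** Sorted Core Set

1. Set $V\leftarrow d^{-2d}I$ and $\mathcal C\leftarrow(\mathcal G(0))$.
2. Run Algorithm 2 on $(\mathcal C,V)$. If it returns CERTAIN, output $a_1$.
3. Otherwise, insert the returned action into $\mathcal C$ by binary search, using comparisons.
4. If $|\mathcal C|=N$, *restart* as follows:
   - Let $\Delta_j=a_{j+1}-a_j$ for $j<N$.
   - Choose a column $l$ of $\mathrm{Root}(V)$ that maximizes $\sum_j|l^\top\Delta_j|$.
   - Set $x=\sum_j\mathrm{sign}(l^\top\Delta_j)\Delta_j$, then $V\leftarrow V+xx^\top$ and $\mathcal C\leftarrow(a_1)$.
5. Go to line 2.

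Cost differences along a sorted list telescope, so $|w^\top x|\le\rho$. On the other hand, a well-separated list makes $x$ long. Each restart therefore doubles $\det V$ while keeping $\|w/\rho\|_V\le\beta$ (Lemma 5).

### 4.1 Uncertainty Check over Staircases

In this subsection we scale $w$ so that $\rho=1$. Call a probe $u$ *safe* if
$$u^\top(a_j-a_1)\ge-\epsilon/2\qquad\text{for all }j .$$
If some action beats $a_1$ by more than $\epsilon$ under a safe probe $u$, then $\mathcal G(u)$ is a new action. An unsafe probe may only return a core action again.

This is the obstacle to using the check of Tkachuk et al. (2023) directly. Enclosing an ellipsoid of plausible weights in a cross-polytope stretches it by $\sqrt d$, and the vertices need not be safe. We construct a quadratic form in which the required stretch is only polylogarithmic.

Pad $\mathcal C$ to length $N$ by repeating its last element. The gaps $w^\top(a_j-a_1)$ are unknown, but they are nondecreasing, so we can enumerate their rough shape. A *staircase* is a nondecreasing sequence $z=(z_1,\dots,z_N)$ with values in
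$$\big\{\tfrac\epsilon2(1+1/h)^i:\ 0\le i\le J\big\}.$$
There are $\binom{N+J}{J}\le(N+1)^J$ staircases. The relative residuals of $u$ with respect to $z$ are
$$e^z_j(u)=\frac{u^\top(a_j-a_1)+\epsilon/2}{z_j}-1 .$$
Thus $u$ is safe exactly when $e^z_j(u)\ge-1$ for all $j$.

We measure residuals in a Haar norm. For $f\in\mathbb R^N$, let $c_0(f)$ be its mean. For a dyadic interval $I\subseteq[N]$ of length at least two, let $c_I(f)$ be half the difference between the means of $f$ on the right and left halves of $I$. Define
$$\|f\|_H^2=c_0(f)^2+\sum_Ic_I(f)^2,\qquad \mathcal L_z(u)=\|e^z(u)\|_H^2+\beta^{-2}\|u\|_V^2 .$$
The loss $\mathcal L_z$ is a regularized least-squares objective. Its minimizer $\hat w_z$ satisfies
$$\mathcal L_z(u)=\mathcal L_z(\hat w_z)+\|u-\hat w_z\|_{M_z}^2,\qquad
\|v\|_{M_z}^2:=\Big\|\Big(\frac{v^\top(a_j-a_1)}{z_j}\Big)_{j}\Big\|_H^2+\frac{\|v\|_V^2}{\beta^2}.\tag{1}$$
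The check probes around $\hat w_z$ along random signed combinations of the columns of $\mathrm{Root}(M_z)$. It makes no comparisons.

**Algorithm 2** Staircase Uncertainty Check

1. For each staircase $z$, compute $\hat w_z$ and $L=\mathrm{Root}(M_z)$, and repeat $R$ times:
   - Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\{\pm1\}^d$.
   - Set $u=\hat w_z+\frac rmL\sum_i\xi_i$ and $a=\mathcal G(u)$.
   - If $\|a-a_j\|_{V^{-1}}\ge\tau$ for all $j$, return UNCERTAIN and $a$.
2. Return CERTAIN.

### 4.2 Theoretical Guarantees

**Theorem 1 (Sub-optimality).** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-optimal action. It makes $\tilde O(d^7/\epsilon)$ comparisons. The number of greedy calls and arithmetic operations is at most*
$$\exp\Big(O\big(\log(3/\epsilon)\,\log^2(d/\epsilon)\big)\Big)\log(2/\delta).$$
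*In particular, for integer weights with $\|w\|_\infty\le B$, it finds an optimal action with $\exp(O(\log^3(dB)))\log(2/\delta)$ calls and operations.*

Compared with Cohen-Addad et al. (2025), we use more comparisons, and we have not optimized their number. In exchange, the computation is quasi-polynomial for every action set with a greedy oracle.

The proof is in Appendix D. Its main step shows that, for one staircase, a mild bias of the random signs centers the probes at $w$. Biased probes find a new action with constant probability whenever $a_1$ is not $\epsilon$-optimal. Removing the bias costs a factor $O(e^{m/4})$.

## 5 LOWER BOUNDS

We hide a string $\sigma$ in the weights. Comparisons among a known set of *public* actions will not depend on $\sigma$. One further action beats all public actions, but the greedy oracle returns it only on queries from which $\sigma$ can be decoded.

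Fix positive integers $S,k$ and a divisor $c$ of $n=Sk$. Put
$$T=2^k,\qquad\kappa=n/c,\qquad q=6c+4,\qquad E=nq,\qquad D=7En .$$

### 5.1 Agents and Prices

We first define integer vectors indexed by a set $\mathcal I$ of agents. There are three kinds of agent:

- a reference agent $0$;
- a threshold agent $v=(s,t)$ for each $s\in[S]$ and $t\in[T-1]$;
- ladder agents $(v,b,1),\dots,(v,b,g)$ for each $v=(s,t)$ and $b\in\{\pm1\}$, where $g=2s-1$ if $b=1$ and $g=2s$ if $b=-1$.

Thus $|\mathcal I|=1+2S(S+1)(T-1)\le4S^2T$. Write $\mathbf e_i$ for the unit vector of agent $i$, and abbreviate $\mathbf e_{v,b,0}=\mathbf e_0+b\,\mathbf e_v$. The public set $P\subset\mathbb Z^{\mathcal I}$ consists of the zero vector and, for every ladder,
$$\text{the rungs }\ n\big(q\,\mathbf e_{v,b,j-1}-\mathbf e_{v,b,j}\big)\ \ (1\le j\le g)\qquad\text{and the top }\ n\,\mathbf e_{v,b,g}.$$

Read a string $\sigma\in\{\pm1\}^n$ as $S$ numbers $x_1,\dots,x_S\in\{0,\dots,T-1\}$ of $k$ digits each. The most significant digit comes first, and $+1$ stands for the digit one. Set $f_{s,t}=1$ if $t\le x_s$, and $f_{s,t}=-1$ otherwise.

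Suppose that $\sigma_i$ is a digit of $x_s$. Let $t$ be the $k$-digit number formed by the earlier digits of $x_s$, then a one, then zeros. Define $v_i(\sigma)=(s,t)$. This is the threshold tested by binary search, so
$$f_{v_i(\sigma)}=\sigma_i,\qquad\text{and } v_i(\sigma)\text{ depends only on }\sigma_1,\dots,\sigma_{i-1}.\tag{2}$$
The hidden vector is
$$p^\sigma=(n-\kappa)\,\mathbf e_0-\sum_{i=1}^n\sigma_i\,\mathbf e_{v_i(\sigma)},$$
and the true prices are
$$\lambda^\sigma_0=(3c+2)T,\qquad\lambda^\sigma_{(s,t)}=3cTf_{s,t}-t,\qquad\lambda^\sigma_{(v,b,j)}=q^j(\lambda^\sigma_0+b\lambda^\sigma_v).$$
All entries of $p^\sigma$ and of the vectors in $P$ are at most $E$ in absolute value.

### 5.2 Action Sets

Give each agent a block of $2D$ binary coordinates. For a binary vector $a$, let $\pi_i(a)$ be the number of ones in block $i$, minus $D$. Call $a$ *public* if $\pi(a)\in P$.

The action $a^\sigma$ is defined block by block. The first $6En$ coordinates of every block contain the digits of $\sigma$, each repeated $6E$ times. The other $8En$ coordinates are filled with ones from the left until $\pi_i(a^\sigma)=p^\sigma_i$. This is possible because the number of ones required lies between $En-E$ and $7En+E$.

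For a predicate $\varphi$ on $\{\pm1\}^n$, define
$$\mathcal A_\varphi=\{a:\ a\text{ is public}\}\cup\{a^\sigma:\ \varphi(\sigma)=1\}.$$
The weight vector $w^\sigma$ equals $\lambda^\sigma_i$ throughout block $i$. These instances give both lower bounds.

**Theorem 2 (Oracle lower bounds).** *There is a constant $c_0>0$ such that the following holds for all large $d$. Any randomized algorithm that, under Assumptions 1 and 2, finds an optimal action with probability at least $1/2$ on every instance needs $2^{c_0d^{1/4}}$ oracle calls in the worst case. If it only has to succeed for $w\in\{0,1\}^d$, it still needs $d^{c_0\log d}$ calls.*

**Theorem 3 (Hardness on tractable classes).**

1. *There is a tractable class on which a polynomial-time algorithm for finding an optimal action from comparisons implies P = NP, or NP = RP if the algorithm is randomized. This holds for integer weights of polynomial bit length.*
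2. *Under ETH, there is a tractable class on which no algorithm finds an optimal action in time $d^{o(\log d/\log\log d)}$, even for $w\in\{0,1\}^d$.*

On these classes, the optimum can be found in polynomial time from numerical costs, and it is determined by polynomially many comparisons. The difficulty lies in computing which comparisons to make.

## 6 CONCLUSION

We asked whether efficient linear optimization carries over to optimization from comparisons. In general it does not, and for polynomially bounded integer weights the oracle complexity is quasi-polynomial. We have not determined the exact exponent, which lies between order $\log d$ and order $\log^2d$. Our algorithm also assumes exact comparisons and a greedy oracle that accepts weights of both signs. Relaxing either assumption is a natural next step.

## A BOUND ON THE NUMBER OF RESTARTS

Neither the comparisons nor the set of $\epsilon$-optimal actions changes if we project $w$ onto $\mathrm{span}(\mathcal A-\mathcal A)$ or multiply it by a positive number. In Appendices A and B we therefore assume that $w$ lies in this span, and that either $\rho=1$ or $w=0$.

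**Lemma 4 (Size of the weights).** *We have $\|w\|_2\le d^d$.*

*Proof.* Assume that $w\ne0$. Let the rows of $X$ be differences of actions that form a basis of the span. The positive definite integer matrix $XX^\top$ has determinant at least one and trace at most $d^2$. Its smallest eigenvalue is therefore at least $d^{-2(d-1)}$. Since $w$ lies in the row space of $X$,
$$d^{-2(d-1)}\|w\|_2^2\le\|Xw\|_2^2\le d.\qquad\blacksquare$$

**Lemma 5 (Restarts).** *Algorithm 1 restarts fewer than $8d^3$ times, and $\|w\|_V\le\beta$ throughout.*

*Proof.* Consider a restart, and let $L=\mathrm{Root}(V)$. The matrix $V$ has not changed since $\mathcal C$ was a singleton. The core actions are thus pairwise $\tau$-separated in $\|\cdot\|_{V^{-1}}$, which gives
$$\|L^\top\Delta_j\|_1\ge\|L^\top\Delta_j\|_2\ge\|\Delta_j\|_{V^{-1}}\ge\tau .$$
Summing over $j$ and choosing the best of the $d$ columns,
$$2\|x\|_{V^{-1}}\ge\|L^\top x\|_2\ge l^\top x=\sum_j|l^\top\Delta_j|\ge\frac{(N-1)\tau}d\ge2 .$$
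Hence $\det(V+xx^\top)\ge2\det V$.

The core actions are distinct, so $N\le2^d$ whenever a restart occurs, and $\|x\|_2^2\le4^dd$. After $t$ restarts, the arithmetic-geometric mean inequality for the eigenvalues of $V$ gives
$$2^t\le\big(1+t\,4^dd^{2d}\big)^d .$$
For $t=8d^3$, the right side is at most $(16d^{4d+3})^d$. This would imply $8d^2\le4+(4d+3)\log_2d\le4+3d+4d^2$, which is false for $d\ge2$.

Finally, the core set is sorted, so each update satisfies
$$|w^\top x|\le\sum_jw^\top\Delta_j=w^\top(a_N-a_1)\le1 .$$
By Lemma 4, $\|w\|_V^2\le1$ initially. Therefore $\|w\|_V^2\le8d^3\le\beta^2$ at all times. $\blacksquare$

## B ANALYSIS OF THE UNCERTAINTY CHECK

Write $\mathrm{TV}(f)=\sum_j|f_{j+1}-f_j|$.

**Lemma 6 (Haar norm).** *Every $f\in\mathbb R^N$ satisfies $\|f\|_\infty^2\le(h+1)\|f\|_H^2$. If $f\in[0,\eta]^N$, then*
$$\|f\|_H^2\le\eta^2+\tfrac14\,h\eta\,\mathrm{TV}(f).$$

*Proof.* We have $f_j=c_0(f)+\sum_{I\ni j}\pm c_I(f)$, a sum of $h+1$ terms. Cauchy–Schwarz gives the first claim.

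For the second claim, $2|c_I(f)|$ is at most $\eta$ and at most $\mathrm{TV}(f|_I)$. Hence $c_I(f)^2\le\eta\,\mathrm{TV}(f|_I)/4$. Dyadic intervals of a given length are disjoint, and there are $h$ lengths. Also $c_0(f)^2\le\eta^2$. $\blacksquare$

**Lemma 7 (A good staircase).** *If $\mathcal C$ is sorted and $\|w\|_V\le\beta$, then some staircase $z$ satisfies $e^z_j(w)\ge0$ for all $j$ and $\mathcal L_z(w)\le r^2/4$.*

*Proof.* The numbers $y_j=w^\top(a_j-a_1)+\epsilon/2$ are nondecreasing and lie in $[\epsilon/2,3/2]$. Let $z_j$ be the largest grid value not exceeding $y_j$. Since
$$\tfrac\epsilon2(1+1/h)^{J+1}\ge\tfrac\epsilon2e^{(J+1)/(2h)}>\tfrac\epsilon2e^\Lambda=\tfrac32,$$
we have $0\le e^z_j(w)<1/h$ for every $j$.

The staircase has at most $J+1$ constant runs. On each run the residual is monotone, so its variation there is at most $1/h$. Each transition between runs adds at most $1/h$. Therefore
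$$\mathrm{TV}(e^z(w))\le(2J+1)/h\le5\Lambda,$$
where we used $\Lambda\ge1$. Lemma 6 with $\eta=1/h$ now gives $\mathcal L_z(w)\le1+\frac54\Lambda+1\le4\Lambda\le r^2/4$. $\blacksquare$

**Proposition 8 (Soundness of the check).** *Suppose that $\mathcal C$ is sorted, $\|w\|_V\le\beta$, and some $a^*\in\mathcal A$ has $w^\top(a_1-a^*)>\epsilon$. Then Algorithm 2 returns CERTAIN with probability at most $\delta/(8d^3N)$.*

*Proof.* Take $z$ from Lemma 7, and abbreviate $\hat w=\hat w_z$, $M=M_z$ and $L=\mathrm{Root}(M)$. The definition of $L$ gives $I\preceq L^\top ML\preceq4I$. Consider one probe $u=\hat w+rL\bar\xi$, where $\bar\xi=\frac1m\sum_i\xi_i$. Let $\mathcal E$ be the event that $u$ is safe and
$$X:=(u-w)^\top(a_1-a^*)\ge0 .$$

*Step 1: on $\mathcal E$, the probe returns UNCERTAIN.* For every $j$,
$$u^\top(a_j-\mathcal G(u))\ge u^\top(a_j-a_1)+u^\top(a_1-a^*)>\epsilon/2 .$$
Since $\mathcal L_z(\hat w)\le r^2/4$ and $V\preceq\beta^2M$, we also have
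$$\|u\|_V\le\beta r/2+2\beta r\|\bar\xi\|_2\le3\beta rd .$$
Cauchy–Schwarz yields $\|a_j-\mathcal G(u)\|_{V^{-1}}\ge\epsilon/(6\beta rd)=\tau$.

*Step 2: $\mathcal E$ has constant probability under biased signs.* Put $\mu=L^{-1}(w-\hat w)/r$. By (1) and Lemma 7,
$$\|\mu\|_2\le\|w-\hat w\|_M/r\le1/2 .$$
Let $\mathbb Q$ be the law under which the signs $\xi_{ik}$ are independent with means $\mu_k$. Then $u-w=rL(\bar\xi-\mu)$ is centered under $\mathbb Q$.

After centering, a sign with mean $\mu_k$ has kurtosis $(1+3\mu_k^2)/(1-\mu_k^2)\le3$. Consequently $\mathbb E_{\mathbb Q}X^4\le3(\mathbb E_{\mathbb Q}X^2)^2$, and Hölder's inequality gives $(\mathbb E_{\mathbb Q}|X|)^2\ge\mathbb E_{\mathbb Q}X^2/3$. Moreover,
$$\tfrac12\mathbb E_{\mathbb Q}|X|=\mathbb E_{\mathbb Q}\max(X,0)\le\sqrt{\mathbb E_{\mathbb Q}X^2\cdot\mathbb Q(X\ge0)} .$$
Thus $\mathbb Q(X\ge0)\ge1/12$. This also holds if $X$ is identically zero.

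For safety, let $b_j=L^\top(a_j-a_1)/z_j$. Lemma 6 shows that, for every $y\in\mathbb R^d$,
$$(b_j^\top y)^2\le(h+1)\|Ly\|_M^2\le4(h+1)\|y\|_2^2 .$$
Hence $\|b_j\|_2^2\le4(h+1)$. We have $e^z_j(u)=e^z_j(w)+rb_j^\top(\bar\xi-\mu)$ with $e^z_j(w)\ge0$, so Hoeffding's inequality gives
$$\mathbb Q\big(e^z_j(u)<-1\big)\le\exp\Big(-\frac m{8r^2(h+1)}\Big)=e^{-h-4}.$$
By a union bound over the $2^h$ indices, $\mathbb Q(\mathcal E)\ge1/12-e^{-4}\ge1/24$.

*Step 3: removing the bias.* Let $\mathbb P$ be the uniform law on the signs. Then
$$\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\prod_{k=1}^d(1+\mu_k^2)^m\le e^{m/4}.$$
Cauchy–Schwarz gives $\mathbb P(\mathcal E)\ge e^{-m/4}\,\mathbb Q(\mathcal E)^2\ge e^{-m/4}/576$. The $R$ independent probes for $z$ therefore all miss $\mathcal E$ with probability at most $\delta/(8d^3N)$. $\blacksquare$

## C PROPERTIES OF THE HARD ACTION SETS

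We use the notation of Section 5. Up to a constant independent of $a$, the cost of an action $a$ under $w^\sigma$ is $\langle\lambda^\sigma,\pi(a)\rangle$.

**Lemma 9 (Public comparisons reveal nothing).** *Under $w^\sigma$, the outcome of comparing two public actions does not depend on $\sigma$. The action $a^\sigma$ is strictly cheaper than every public action.*

*Proof.* The zero vector and all rungs have value zero under $\lambda^\sigma$. The top of a ladder of height $g$ has value $nq^g(\lambda_0^\sigma+b\lambda^\sigma_{(s,t)})$, where
$$\lambda_0^\sigma+b\lambda^\sigma_{(s,t)}=3cT(1+bf_{s,t})+2T-bt\ \in\ (T,qT).$$
All tops thus have positive value, and tops of different heights are ordered by height. Tops of equal height share $s$ and $b$. Their order is determined by $t$, because $\lambda^\sigma_{(s,t)}$ is strictly decreasing in $t$ for every $\sigma$. This proves the first claim.

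By (2), $\lambda_0^\sigma-\sigma_i\lambda^\sigma_{v_i(\sigma)}<3T$ for every $i$. Hence
$$\langle\lambda^\sigma,p^\sigma\rangle=\sum_i\big(\lambda_0^\sigma-\sigma_i\lambda^\sigma_{v_i(\sigma)}\big)-\kappa\lambda_0^\sigma<3nT-3c\kappa T=0.\qquad\blacksquare$$

For $\lambda\in\mathbb R^{\mathcal I}$, call $i$ a *mismatch* of $\sigma$ if $\sigma_i\ne\mathrm{sgn}(\lambda_{v_i(\sigma)})$, where $\mathrm{sgn}(0)=1$. Let $\mathrm{List}(\lambda)$ be the set of strings with fewer than $\kappa$ mismatches. By (2), a string can be reconstructed digit by digit from its set of mismatches. Therefore
$$|\mathrm{List}(\lambda)|\le\sum_{j<\kappa}\binom nj .$$
For $\kappa=1$, the list is a single string that is computable in polynomial time.

**Lemma 10 (Decoding prices).** *If $\langle\lambda,p^\sigma\rangle<\min_{p\in P}\langle\lambda,p\rangle$, then $\sigma\in\mathrm{List}(\lambda)$.*

*Proof.* Write the minimum as $-n\nu$. We have $\nu\ge0$ because $0\in P$. Fix a ladder and put $\ell_j=\langle\lambda,\mathbf e_{v,b,j}\rangle$. Its top gives $\ell_g\ge-\nu$, and its rungs give $q\ell_{j-1}\ge\ell_j-\nu$. Since $q\ge2$, downward induction yields $\ell_0\ge-\nu$. Thus
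$$\lambda_0\pm\lambda_v\ge-\nu\qquad\text{for every threshold agent }v .$$
Suppose that $\sigma$ has a set $K$ of $\kappa$ mismatches. Then $-\sigma_i\lambda_{v_i(\sigma)}\ge0$ for $i\in K$, and so
$$\langle\lambda,p^\sigma\rangle\ge\sum_{i\notin K}\big(\lambda_0-\sigma_i\lambda_{v_i(\sigma)}\big)\ge-n\nu .$$
This contradicts the hypothesis. $\blacksquare$

**Proposition 11 (Implementing the greedy oracle).** *Every query $u$ determines a set $\mathrm{Cand}(u)$ of at most*
$$W=|\mathcal I|+\sum_{j<\kappa}\binom nj$$
*strings, independently of $\varphi$, with the following property. If $u^\top a^\sigma<u^\top a$ for all public $a$, then $\sigma\in\mathrm{Cand}(u)$. A cheapest public action is computable in polynomial time, and so is $\mathrm{Cand}(u)$ when $\kappa=1$.*

*Proof.* For a given $p\in P$, a cheapest action with $\pi(a)=p$ takes the $D+p_i$ cheapest coordinates of each block $i$. Since $|P|\le2|\mathcal I|$, we can enumerate $P$ to find a cheapest public action.

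Let the default action $\bar a$ take the $D$ cheapest coordinates of each block. Let $\lambda_i$ be the $D$-th smallest entry of $u$ in block $i$, and let $i(e)$ denote the block of coordinate $e$. For every binary vector $a$,
$$u^\top(a-\bar a)=\langle\lambda,\pi(a)\rangle+\sum_{e:\,a_e\ne\bar a_e}|u_e-\lambda_{i(e)}|.\tag{3}$$
Define $\mathrm{Cand}(u)$ as $\mathrm{List}(\lambda)$ together with one string per block. That string is obtained by majority decoding of the first $6En$ coordinates of $\bar a$ in the block.

Suppose that $a^\sigma$ beats all public actions under $u$. In block $i$, let $O_i$ be the set of coordinates where $a^\sigma$ is one and $\bar a$ is zero. Let $Z_i$ be the set where the reverse holds. Then $|O_i|-|Z_i|=p_i^\sigma\in[-E,E]$.

*Case 1: some block has $\min(|O_i|,|Z_i|)<E$.* The two actions then differ in fewer than $3E$ coordinates of that block. Each digit of $\sigma$ is repeated $6E$ times, so majority decoding returns $\sigma$.

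*Case 2: every block has $|O_i|,|Z_i|\ge E$.* Fix $p\in P$. Starting from $\bar a$, flip $|p_i|$ coordinates in each block $i$, taken from $O_i$ if $p_i\ge0$ and from $Z_i$ otherwise. The result $a$ has $\pi(a)=p$, and it differs from $\bar a$ only where $a^\sigma$ does. By (3),
$$\langle\lambda,p^\sigma-p\rangle\le u^\top(a^\sigma-a)<0 .$$
As $p$ was arbitrary, Lemma 10 gives $\sigma\in\mathrm{List}(\lambda)$. $\blacksquare$

We therefore fix the following greedy oracle for $\mathcal A_\varphi$. It computes a cheapest public action and evaluates $\varphi$ on $\mathrm{Cand}(u)$. Among that public action and the feasible candidates $a^\sigma$, it returns a cheapest one, preferring the public action in a tie.

**Lemma 12 (Reduction to 0/1 weights).** *For each $B\ge1$, there is an injective affine map $\iota:\{0,1\}^d\to\{0,1\}^{2Bd}$ with the following property. For every integer vector $w$ with $\|w\|_\infty\le B$, some $w'\in\{0,1\}^{2Bd}$ makes $w'^\top\iota(a)-w^\top a$ constant in $a$. Each greedy or membership query for $\iota(\mathcal A)$ reduces to at most one such query for $\mathcal A$.*

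*Proof.* Replace each coordinate $a_e$ by $B$ copies of $a_e$ and $B$ copies of $1-a_e$. Put weight one on $\max(w_e,0)$ copies of the first kind and on $\max(-w_e,0)$ copies of the second kind. Linear objectives pull back to linear objectives up to a constant, and $\iota$ is easily inverted on its image. $\blacksquare$

For the vectors $w^\sigma$, we may take $B=q^{2S+1}T$. Before this conversion, the dimension is
$$d=2D|\mathcal I|\le56\,n^2qS^2T.\tag{4}$$

## D PROOFS OF THEOREMS

### D.1 Proof of Theorem 1

By Lemma 5, the algorithm runs at most $8d^3N$ checks, and $\|w\|_V\le\beta$ in each of them. By Proposition 8 and a union bound, the probability that it outputs an action that is not $\epsilon$-optimal is at most $\delta$.

Each insertion uses at most $h$ comparisons, and $N=O(d^4\sqrt\Lambda/\epsilon)$. The total number of comparisons is thus $\tilde O(d^7/\epsilon)$.

There are at most $1+8d^3N(N+1)^JR$ greedy calls, each accompanied by $\mathrm{poly}(d,N)$ operations. Both $J\ln(N+1)$ and $m$ are $O(\Lambda h^2)$, and $h=O(\log(d/\epsilon))$. This gives the stated bound. For integer weights, take $\epsilon=1/(dB+1)$. $\blacksquare$

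### D.2 Proof of Theorem 2

Take $c=4$. Draw $\sigma$ uniformly, let $\varphi$ accept only $\sigma$, and use the weights $w^\sigma$. Fix the random coins of an algorithm that makes at most $Q$ calls.

Consider a reference run, stopped after $Q$ calls, in which $\varphi$ is identically zero and public comparisons are answered as in Lemma 9. This run does not depend on $\sigma$. Say that it *touches* a string $\sigma'$ if $\sigma'$ is a candidate for one of its greedy queries, or if $a^{\sigma'}$ occurs in a comparison or as the output. At most $QW+1$ strings are touched.

If $\sigma$ is not touched, the real run coincides with the reference run. It then fails to output $a^\sigma$, which is the unique optimum by Lemma 9. The success probability is therefore at most $(QW+1)2^{-n}$.

Hoeffding's inequality gives $\sum_{j<n/4}\binom nj\le2^ne^{-n/8}$. In both parameter settings below, $|\mathcal I|\le2^ne^{-n/8}$ for large $n$. Success with probability $1/2$ thus requires $Q=\Omega(e^{n/8})$.

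For the first claim, take $k=1$ and let $S=n$ be a multiple of four. By (4), $d=O(n^4)$.

For the second claim, let $S=k$ be even, so that $n=k^2$. Here $q=28$, so both $B$ and the dimension after Lemma 12 are $2^{O(k)}$, while $Q=2^{\Omega(k^2)}$.

Padding the actions with zero coordinates extends both bounds to all large $d$. $\blacksquare$

### D.3 Proof of Theorem 3

Take $c=n$, so that $\kappa=1$, and let $\varphi$ be a 3-CNF formula on $n$ variables. Describe $\mathcal A_\varphi$ by $(S,k,\varphi)$, padded to length at least $d$.

The greedy oracle runs in polynomial time by Proposition 11. To test membership of a vector $a$, first check whether $\pi(a)\in P$. If not, decode a string $\sigma$ from its first block, and check that $a=a^\sigma$ and $\varphi(\sigma)=1$. The class is therefore tractable, and so is its image under Lemma 12.

Given an optimization algorithm for this class, we decide satisfiability as follows. Run it on $\mathcal A_\varphi$ up to its time bound. Answer public comparisons using $w^{\sigma'}$ for an arbitrary fixed $\sigma'$, and reject queries containing infeasible vectors. Accept as soon as it queries or outputs a feasible action that is not public. Otherwise, reject.

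Acceptance exhibits a satisfying assignment. Conversely, suppose that $\sigma$ satisfies $\varphi$. By Lemma 9, the simulation is a faithful run with weights $w^\sigma$ until it accepts, and no public action is optimal for these weights. It therefore accepts with at least the success probability of the algorithm.

For part 1, take $k=1$ and $S=n$. Then $d=O(n^5)$ by (4), and each weight has $O(n\log n)$ bits. A polynomial-time algorithm thus puts 3-SAT in P, or in RP if it is randomized.

For part 2, take $S=\lfloor k/\log_2k\rfloor$, where $k\ge2$ is the smallest integer for which $n=Sk$ is at least the number of variables. Padding with unused variables increases that number by at most a constant factor. We have $n=\Theta(k^2/\log k)$ and $q=O(k^2)$, so $B=q^{2S+1}T=2^{O(k)}$. After applying Lemma 12, the dimension is $d=2^{\Theta(k)}$. An algorithm running in time $d^{o(\log d/\log\log d)}$ would then decide 3-SAT in time $2^{o(k^2/\log k)}=2^{o(n)}$, contradicting ETH. $\blacksquare$
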